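# Optimal Approximation of Linear-Sleeve Functions with Arbitrary Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-sleeve function has the form $f(x)=g(\operatorname{dist}(x,L)^2)$, where the $d$-dimensional subspace $L\subset\mathbb R^N$ and the profile $g\in C^s[0,1]$ are unknown. The known recovery guarantees require a monotone profile. We drop this requirement and determine the minimal uniform error achievable with $n\gtrsim d(N-d)$ point queries, up to constants depending only on $s$. The result covers randomized algorithms for every $d$ and deterministic algorithms for every $d\neq2$. The rate is $n^{-s\min\{1,2/d\}}$, and the curse of dimensionality occurs exactly when $d$ is proportional to $N$. For fixed $d\ge3$ and small errors, randomization saves a factor of order $N$ in the number of queries. The deterministic lower bound comes from minimizing a Newtonian energy over the Grassmannian manifold.

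## 1 Introduction

A function of $N$ variables with smoothness $s$ can be recovered from $n$ point values with an error of order $n^{-s/N}$, and in general no better. One way to escape this rate is to assume that the function is a univariate profile composed with a simple inner map. Such a class has few degrees of freedom, but point queries may still fail to find the region where the function varies. We quantify this effect when the inner map is the distance to a subspace.

### 1.1 Ridge Functions

The recovery of ridge functions $g(\langle a,x\rangle)$ from point queries goes back to Cohen, Daubechies, DeVore, Kerkyacharian and Picard [3]. Fornasier, Schnass and Vybíral [8] observed that a ridge function on the ball can be supported in a cap of exponentially small measure. Mayer, Ullrich and Vybíral [12] proved that the problem suffers from the curse of dimensionality, and that a lower bound on $|g'(0)|$ removes it. For fixed $N$, their estimates place the minimal error between the orders $n^{-2s/(N-1)}$ and $n^{-s/N}$. Profiles without a derivative condition were also studied by Doerr and Mayer [6] on the cube, and by Zaitseva, Malykhin and Ryutin [14] in the analytic case.

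### 1.2 Sleeve Functions

Keiper [10] introduced linear-sleeve functions and gave two recovery algorithms, ATPE and OGM. Both are analyzed under a positive lower bound on $g'$. Beinert's extension to curves [2] also uses an increasing profile. However, the experiments in [10] succeed for the profile $\sin(5\,\cdot)$ as well. This suggests the question of the present paper: *how much does it cost to give up monotonicity, and how does the cost depend on $\dim L$?*

We work on the closed unit ball $B\subset\mathbb R^N$, whose interior is the intersection of all the tubes $\{\operatorname{dist}(x,L)<1\}$ used in [10].

**Definition 1.1.** Let $s=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$. The class $\mathcal G(s)$ consists of all $g\in C^k[0,1]$ with $\|g^{(j)}\|_\infty\le1$ for $0\le j\le k$ and $|g^{(k)}(t)-g^{(k)}(t')|\le|t-t'|^\beta$. For $1\le d\le N-1$ we set
$$\mathcal{LR}_d(s)=\{B\ni x\mapsto g(\operatorname{dist}(x,L)^2):\ g\in\mathcal G(s),\ \dim L=d\}.$$
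We denote by $e_n^{\rm det}$ the infimum of $\sup_{f\in\mathcal{LR}_d(s)}\|f-\hat f\|_\infty$ over all deterministic algorithms that compute $\hat f$ from at most $n$ adaptively chosen, exact values of $f$. The number $e_n^{\rm ran}$ is defined in the same way, with randomized algorithms and the expected error.

For $d=N-1$ these functions are even ridge functions, so the cap obstruction applies. For smaller $d$ we know of no earlier study of these errors.

### 1.3 Our Contribution

Let $s>1$ and $n\ge C_s\,d(N-d)$, a constant multiple of the number of parameters of $L$. All implied constants below depend only on $s$.

- *Error Bounds.* For $d\ge3$ we prove
$$e_n^{\rm det}\asymp\left(\frac dN\Big(\frac Nn\Big)^{2/d}+\frac dn\log\frac nd\right)^{s},\qquad e_n^{\rm ran}\asymp\left(\frac dN\,n^{-2/d}+\frac1n\right)^{s}.$$
The second formula also holds for $d=1,2$, and $e_n^{\rm det}\asymp n^{-s}$ for $d=1$. The rate is therefore governed by the number of directions in which $f$ is constant.
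- *Adaptive Algorithm.* A single point where $f$ differs from $f(0)$ by $n^{-s}$ suffices to recover $f$ with the univariate error $n^{-s}$. All remaining difficulty lies in finding such a point.
- *A Gap Theorem.* We determine how densely the squared distances from $n$ fixed points to a subspace can fill $[0,1]$, simultaneously for all subspaces of dimension $d\ge3$. The usual volume argument detects neither the factor $N^{2/d}$ nor the logarithm in the answer.
- *Exact High-Dimensional Limit.* If $d/N\to\alpha\in(0,1)$, every subexponential budget leads to the same limiting error $\alpha^s/(s(s-1)\cdots(s-k+1))$. We also find the limit for every exponential budget. For large $d$ and $n$, our results extend to profiles without any derivative.

Two cases remain open. For deterministic algorithms and $d=2$ our bounds differ by the factor $(\log n)^s$, and we give no upper bounds for $n<C_s\,d(N-d)$.

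Section 2 collects preliminaries. Section 3 presents the adaptive algorithm, and Section 4 proves the gap theorem and the error bounds. Section 5 treats the high-dimensional limit and rough profiles.

## 2 Preliminaries

We write $A\lesssim A'$ if $A\le CA'$ with $C$ depending only on $s$, and $A\asymp A'$ if also $A'\lesssim A$. Vectors carry the Euclidean norm and matrices the operator norm. For $L$ in the Grassmannian manifold $G(d,N)$, let $P_L$ be the orthogonal projection onto $L$, and put
$$P=I-P_L,\qquad q(x)=q_L(x)=\|Px\|^2=\operatorname{dist}(x,L)^2 .$$
Note that $q(B)=[0,1]$.

We use two standard facts [5]. First, for $M\ge s$, piecewise polynomial interpolation at the points $i/M$ approximates every $g\in\mathcal G(s)$ with error $\lesssim M^{-s}$. Second, for every open interval $I\subset[0,1]$ there is a bump $g_I\in\mathcal G(s)$ that vanishes outside $I$ and satisfies $\|g_I\|_\infty\gtrsim|I|^s$. The next lemma is a converse of the second fact.

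**Lemma 2.1.** *Let $g\in\mathcal G(s)$ and $\Delta=\|g-g(0)\|_\infty>0$. Then $|g-g(0)|\ge\Delta/2$ on an interval of length $\gtrsim\Delta^{1/s}$.*

*Proof.* We have $\Delta\le1$. For $k=0$ the claim follows from the Hölder condition. For $k\ge1$, consider any interval of length $\ell=\Delta^{1/s}$, and let $T$ be the Taylor polynomial of degree $k$ of $g-g(0)$ at one of its points. On this interval $|T|\le2\Delta$ and $|g'-T'|\le\Delta/\ell$. Markov's inequality for polynomials gives $|T'|\le4k^2\Delta/\ell$. Hence $\|g'\|_\infty\lesssim\Delta/\ell$, which proves the claim. ∎

Let $\xi=\|P_L\theta\|^2$, where either the unit vector $\theta$ or the subspace $L$ is uniformly distributed. Then $\xi$ has mean $d/N$ and density
$$\varphi(u)=u^{d/2-1}(1-u)^{(N-d)/2-1}\big/\,\mathrm B\big(\tfrac d2,\tfrac{N-d}2\big).$$
Write $D(\alpha\|u)=\alpha\log\frac\alpha u+(1-\alpha)\log\frac{1-\alpha}{1-u}$. By [4, Lemma 2.2],
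$$\mathbb P(\xi\le u)\le \exp\big(-\tfrac N2D(\tfrac dN\|u)\big)\le(eNu/d)^{d/2}\qquad(0<u<d/N).\tag{1}$$
The bound $\mathbb P(\xi\le u)\le(eNu/d)^{d/2}$ trivially remains true for $u\ge d/N$.

## 3 An Adaptive Algorithm Using One Tangent Plane

We call $y\in B$ an *$\varepsilon$-witness* if $|f(y)-f(0)|\ge\varepsilon$. This section shows that one witness is as good as a monotone profile.

### 3.1 The Algorithm

We locate a large gradient by bisection, as is done for ridge functions in [3, 6]. We then use the observation from [10] that the restriction of $f$ to a tangent plane of a level set is again of sleeve type. ATPE applies this observation $N-d$ times. We apply it once and read off $q$ from the second-order behavior of $f$ in that plane.

> **Algorithm 1 (Approximation from a witness).**
> *Data:* an $\varepsilon$-witness $y$ and an integer $M\ge s$.
> 1. Find a point $x_0$ with a large gradient by bisection on $[0,y]$.
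> 2. Estimate $\nabla f(x_0)$ by divided differences.
> 3. Estimate values of $q$ by queries in the tangent plane at $x_0$. Assemble from them an orthogonal projection $\hat P$ of rank $N-d$.
> 4. Choose a unit vector $a$ with $\hat Pa=a$, and let $\hat g$ interpolate $t\mapsto f(\sqrt t\,a)$ at the points $i/M$.
>
> *Result:* $\hat f(x)=\hat g(\|\hat Px\|^2)$.

**Theorem 3.1.** *Let $s>1$, $0<\varepsilon\le1$ and $f\in\mathcal{LR}_d(s)$. Algorithm 1 uses at most $6d(N-d)+M+C_s\log(2/\varepsilon)$ queries and achieves*
$$\|P-\hat P\|\le M^{-s},\qquad\|f-\hat f\|_\infty\lesssim M^{-s}.$$

### 3.2 Proof of Theorem 3.1

The first three steps are specified by three lemmata.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, $\lesssim\log(2/\varepsilon)$ queries yield a point $x_0$ with $\|x_0\|\le1-\varepsilon/4$ and $\|\nabla f(x_0)\|\ge\varepsilon/4$.*

*Proof.* Put $\psi(r)=f(ry)$ and $\nu=\min\{1,s-1\}$. Then $|\psi'|\le2$, and $\psi'$ is $\nu$-Hölder with constant at most $6$. The difference quotient of $\psi$ over $[0,1-\varepsilon/4]$ has modulus at least $\varepsilon/2$. This property persists if we bisect and keep the half with the larger absolute increment. Stop when the length $\ell$ satisfies $6\ell^\nu\le\varepsilon/4$. By the mean value theorem an endpoint $r_0$ then satisfies $|\psi'(r_0)|\ge\varepsilon/4$. Take $x_0=r_0y$. ∎

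The next lemma allows small evaluation errors, which we will need in Section 5.

**Lemma 3.3.** *Let $\nu,\gamma,\eta\in(0,1]$, and let $U\subset B$ be the closed ball of radius $\gamma$ around $x_0$. Suppose that $F=G\circ q$ on $U$, that $|G'|\le1$ and $|G'(t)-G'(t')|\le|t-t'|^\nu$ on $q(U)$, and that $\|\nabla F(x_0)\|\ge\gamma$. After $N+1$ initial evaluations of $F$, the value $q(v)$ for any unit vector $v$ can be computed up to an error $\eta$ from one further evaluation. This remains true if the evaluations have errors at most $(\gamma\eta/N)^{C}$, for some $C=C(\nu)$.*

*Proof.* For $z\ne0$ put $a=z/\|z\|$ and $v'=v-\langle v,a\rangle a$. With $\rho=(\gamma\eta/4)^{1/\nu}\le\gamma$, define
$$E(z)=\langle v,a\rangle^2+\frac{2\langle z,x_0\rangle}{\|z\|^2}\cdot\frac{F(x_0+\rho v')-F(x_0)}{\rho^2}.$$

First take $z=\nabla F(x_0)=2\kappa Px_0$, where $\kappa=G'(q(x_0))$. Then $|\kappa|\ge\gamma/2$ and $2\langle z,x_0\rangle/\|z\|^2=1/\kappa$. Since $Pa=a$ and $v'\perp Px_0$, we have
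$$q(v)=\langle v,a\rangle^2+q(v'),\qquad q(x_0+\rho v')=q(x_0)+\rho^2q(v').$$
The mean value theorem gives $|E(z)-q(v)|\le\rho^{2\nu}/|\kappa|\le\eta/2$.

Now use divided differences with step $\sigma\le\gamma$, allowing evaluation errors up to $\sigma^2$. They approximate $\nabla F(x_0)$ within $8\sqrt N\sigma^\nu$. Since $F$ is $2$-Lipschitz on $U$, the function $E$ has Lipschitz constant $O((\gamma\rho)^{-2})$ on the ball of radius $\gamma/2$ around $\nabla F(x_0)$. The inexact gradient and the evaluation errors therefore change $E$ by $O((\gamma\rho)^{-2}\sqrt N\sigma^\nu)$. This is at most $\eta/2$ if $\sigma$ is a sufficiently high power of $\gamma\eta/N\le1/2$. ∎

Recovering $P$ from values of $q$ is the projection retrieval problem of [7, 10]. As there, we read off columns by polarization. Pivoting makes the procedure work uniformly for all $P$.

**Lemma 3.4.** *Let $r=\min\{d,N-d\}$ and $\eta'>0$. There is $\eta=\eta(N,\eta')>0$ such that $N+r(N-1)$ values of $q$ at adaptively chosen unit vectors, each accurate to $\eta$, yield an orthogonal projection $\hat P$ of rank $N-d$ with $\|P-\hat P\|\le\eta'$.*

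*Proof.* Let $R\in\{P,I-P\}$ have rank $r$. For unit vectors, $v^TRv$ equals $q(v)$ or $1-q(v)$. The vectors $e_i$ give the diagonal of $R$. The $N-1$ vectors $(e_i+e_j)/\sqrt2$, $j\ne i$, then give its $i$-th column. Perform the Cholesky steps
$$R_0=R,\qquad u_l=R_le_i/\sqrt{(R_l)_{ii}},\qquad R_{l+1}=R_l-u_lu_l^T,$$
where $i$ maximizes the computed diagonal of $R_l$. Each $R_l$ is an orthogonal projection of rank $r-l$, so $R=\sum_{l<r}u_lu_l^T$. Each step needs one column of $R$.

For $l<r$ we have $\operatorname{tr}R_l\ge1$. As long as the errors stay below $1/(4N)$, both the true and the computed pivot are thus at least $1/(2N)$. Each step then amplifies the errors by a factor depending only on $N$. Rounding the resulting estimate of $P$ to a nearest orthogonal projection of rank $N-d$ at most doubles the error. ∎

Apply Lemma 3.3 with $F=f$, $\gamma=\varepsilon/4$ and $\nu=\min\{1,s-1\}$, and Lemma 3.4 with $\eta'=M^{-s}$. Steps 2 and 3 then use $2N+1+r(N-1)\le3rN\le6d(N-d)$ queries.

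In Step 4 we interpolate $g(\lambda\,\cdot)\in\mathcal G(s)$, where $\lambda=q(a)\ge1-\|P-\hat P\|$. Since $|q(x)-\lambda\|\hat Px\|^2|\le2\|P-\hat P\|$ on $B$, we obtain
$$\|f-\hat f\|_\infty\lesssim\|P-\hat P\|^{\min\{1,s\}}+M^{-s}.\tag{2}$$
This proves Theorem 3.1. ∎

## 4 A Search Problem on the Grassmannian Manifold

It remains to find a witness or to conclude that $f$ is almost constant. Such a case distinction also underlies the ridge algorithms in [6, 14]. Our task is to determine its exact cost.

### 4.1 The Algorithm

> **Algorithm 2 (Search for a witness).**
> *Data:* a budget $n$ and a set $Y\subset B$ with $|Y|\le n/2$. Put $\varepsilon=n^{-s}$.
> 1. Query $f$ on $Y\cup\{0\}$.
> 2. If $Y$ contains an $\varepsilon$-witness, run Algorithm 1 with $M=\lfloor n/4\rfloor$. Otherwise return the constant $f(0)$.

By Theorem 3.1, this uses at most $n$ queries if $n\ge C_s\,d(N-d)$ with $C_s$ large enough.

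**Theorem 4.1.** *Let $s>1$, $1\le d\le N-1$ and $n\ge C_s\,d(N-d)$. Then*
$$e_n^{\rm ran}\asymp\Big(\frac dN\,n^{-2/d}+\frac1n\Big)^s,$$
*and the lower bound holds for all $n\ge1$. If $d\ge3$, then*
$$e_n^{\rm det}\asymp\Big(\frac dN\Big(\frac Nn\Big)^{2/d}+\frac dn\log\frac nd\Big)^s .$$
*Moreover, $e_n^{\rm det}\asymp n^{-s}$ for $d=1$, and $n^{-s}\lesssim e_n^{\rm det}\lesssim(n^{-1}\log n)^s$ for $d=2$. Algorithm 2 attains all upper bounds.*

The following dichotomy is immediate.

**Corollary 4.2.** *Let $s>1$. If $d=o(N)$, the deterministic error tends to zero with $O(dN)$ queries as $N\to\infty$. If $d\ge\alpha N$, then $e_n^{\rm ran}\gtrsim\alpha^s$ for all $n\le2^{\alpha N}$.*

We prove Theorem 4.1 in Subsection 4.3, after determining the best sets $Y$.

### 4.2 Gaps between Distances

All constants in this subsection are absolute. Let $\operatorname{gap}(Y,L)$ be the length of the longest open subinterval of $[0,1]$ that misses $q_L(Y)$, and put
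$$\delta_n=\inf_{Y\subset B,\ |Y|\le n}\ \sup_{L\in G(d,N)}\operatorname{gap}(Y,L).$$
Clearly $\delta_n\ge1/(n+1)$.

**Theorem 4.3.** *Let $n\ge3d$. If $d\ge3$, then*
$$\delta_n\asymp\frac dN\Big(\frac Nn\Big)^{2/d}+\frac dn\log\frac nd.\tag{3}$$
*Moreover, $\delta_n\lesssim1/n$ for $d=1$, and $\delta_n\lesssim n^{-1}\log n$ for $d=2$.*

We call a set $X$ of unit vectors *$u$-piercing* if for every $L\in G(d,N)$ some $x\in X$ satisfies $\|P_Lx\|^2\le u$. Part (b) below uses random rounding, a device used for nets in [11].

**Lemma 4.4.**

*(a) If $d/N\le u\le1$, there is a $u$-piercing set of size at most $2d/u$.*

*(b) If $K\in\mathbb N$, $K(d+1)\le N$ and $0<u\le1/K$, there is a $u$-piercing set of size at most $K\big(C/(Ku)\big)^{d/2}$.*

*Proof.* (a) Take $\lceil d/u\rceil$ canonical unit vectors and use $\sum_{i=1}^N\|P_Le_i\|^2=d$.

(b) Choose $K$ disjoint blocks of $m=d+1$ coordinates, and put $R=2/\sqrt{Ku}\ge2$. In each block take the normalized points of
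$$Z=\{z\in\mathbb Z^m:\ \big|\|z\|-R\sqrt m\big|\le\sqrt m\}.$$
The unit cubes centered at $Z$ lie between the spheres of radii $(R\pm\frac32)\sqrt m$. Comparing volumes gives $|Z|\le(2\pi e)^{m/2}\,3m(2R)^d\le(CR)^d$.

Given $L$, some block satisfies $\sum_i\|P_Le_i\|^2\le d/K$, with the sum taken over that block. Its span has dimension $d+1$, so it contains a unit vector $\theta\perp L$. Round the coordinates of $R\sqrt m\,\theta$ to neighboring integers, independently and without bias. The result $z$ lies in $Z$, and each coordinate has variance at most $1/4$. Since $P_L\theta=0$, we get $\mathbb E\|P_Lz\|^2\le d/(4K)$. As $\|z\|^2\ge R^2m/4$, some $z\in Z$ satisfies $\|P_Lz\|^2/\|z\|^2\le1/(KR^2)\le u$. ∎

The next lemma is the core of the lower bound. It is inspired by the proofs of the complex plank theorem and its polynomial version [1, 13, 9], which combine an extremal choice with subharmonicity of the logarithm. We use Newtonian potentials of thin shells instead, and differentiate the minimal energy with respect to the position of the shells.

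**Lemma 4.5.** *Let $d\ge3$, $p=d/2-1$ and $0<h\le1/8$. Suppose that $Y=\{x_1,\dots,x_n\}\subset B$ satisfies $\operatorname{gap}(Y,L)<h$ for all $L\in G(d,N)$. Then, for $2h\le T\le1/2$,*
$$p\log\frac T{2h}\le2hn\,\min\Big\{1,\ \frac d2\Big(\frac{eNT}d\Big)^p\Big\}.\tag{4}$$

*Proof. Step 1: the potential.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $[0,2h]$ and equals $1$ on $[h/2,3h/2]$. For $b>0$ and $\tau\in\mathbb R$ set
$$\Psi(b,\tau)=\int_0^\infty\min\{1,(\sigma/b)^p\}\,\chi(\sigma-\tau)\,d\sigma .$$
This equals $\int_b^\infty\chi(\sigma-\tau)\,d\sigma+b\int_0^1r^p\chi(br-\tau)\,dr$, so $\Psi$ extends smoothly to $b=0$. Differentiation, with an integration by parts for $\Psi_\tau$, gives
$$-b\Psi_b=pb^{-p}\int_0^b\sigma^p\chi(\sigma-\tau)\,d\sigma,\qquad\Psi_\tau=pb^{-p}\int_0^b\sigma^{p-1}\chi(\sigma-\tau)\,d\sigma.$$
Hence, for $b\ge0$, $t\ge0$ and $\tau\le t$,
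$$b\Psi_{bb}+\tfrac d2\Psi_b=-p\,\chi(b-\tau),\qquad-b\Psi_b\le(t+2h)\Psi_\tau.\tag{5}$$

*Step 2: the energy.* Put $w_i=1-\|x_i\|^2$ and $b_i=b_i(L)=\|P_Lx_i\|^2$, so that $1-q_L(x_i)=w_i+b_i$. Define
$$W(t,L)=\sum_{i=1}^n\Psi(b_i(L),t-w_i),\qquad V(t)=\min_{L\in G(d,N)}W(t,L).$$
The function $V$ is nonnegative and Lipschitz on $[0,1]$. Let $t\in(0,\frac12-2h)$ be a point of differentiability of $V$, and let $L$ be a minimizer for this $t$. Since $W(\cdot,L)-V$ is nonnegative and vanishes at $t$,
$$V'(t)=\sum_i\Psi_\tau(b_i,t-w_i).\tag{6}$$

*Step 3: the second variation.* By the gap assumption, some index $j$ satisfies $w_j+b_j\in[t+h/2,t+3h/2]$. For this index, $\chi(b_j+w_j-t)=1$ and $q_L(x_j)\ge1/2$. Put $v=Px_j/\|Px_j\|\in L^\perp$ and $c_i=\langle x_i,v\rangle$. Then $c_j^2\ge1/2$.

Let $u_1,\dots,u_d$ be an orthonormal basis of $L$, and put $y_{il}=\langle x_i,u_l\rangle$. Let $L_l(\vartheta)$ arise from $L$ by replacing $u_l$ with $u_l\cos\vartheta+v\sin\vartheta$. Along this curve, at $\vartheta=0$,
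$$b_i'=2c_iy_{il},\qquad b_i''=2(c_i^2-y_{il}^2).$$
We sum the second derivatives of $W$ over $l$, evaluating all derivatives of $\Psi$ at $(b_i,t-w_i)$. Using the minimality of $L$, the identity $\sum_ly_{il}^2=b_i$, and then (5) and (6), we find
$$\begin{aligned}0\le\sum_{l=1}^d\frac{\partial^2}{\partial\vartheta^2}W(t,L_l(\vartheta))\Big|_{\vartheta=0}&=\sum_i\Big[4c_i^2\big(b_i\Psi_{bb}+\tfrac d2\Psi_b\big)-2b_i\Psi_b\Big]\\&\le-4p\sum_ic_i^2\,\chi(b_i+w_i-t)+2(t+2h)V'(t)\\&\le-2p+2(t+2h)V'(t).\end{aligned}$$
Thus $V'(t)\ge p/(t+2h)$ almost everywhere on $(0,\frac12-2h)$. Integration gives
$$V(T-2h)\ge p\log\frac T{2h}.\tag{7}$$

*Step 4: comparison with a random subspace.* Let $t=T-2h$. The integral defining $\Psi(b_i,t-w_i)$ only involves $\sigma\le T-w_i\le T\|x_i\|^2$. It therefore vanishes if $x_i=0$, and is otherwise at most $2h\min\{1,(T\|x_i\|^2/b_i)^p\}$. Averaging over $L$ yields
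$$V(T-2h)\le2hn\min\{1,T^p\,\mathbb E\xi^{-p}\}.$$
With $A=eN/d$, the bound (1) gives
$$\mathbb E\xi^{-p}\le\int_0^\infty pu^{-p-1}\min\{1,(Au)^{p+1}\}\,du=(p+1)A^p.$$
Together with (7), this proves (4). ∎

*Proof of Theorem 4.3. Lower bound.* Let $d\ge3$ and $h>\delta_n$. The right-hand side of (3) is bounded, so we may assume $h\le1/8$. We apply (4), noting that $p\ge d/6$.

The choice $T=4h$ gives $(4eNh/d)^{d/2}\ge N/(dn)$. Since $d^{2/d}<3$, it follows that
$$h\ge\frac d{12eN}\Big(\frac Nn\Big)^{2/d}.$$
The choice $T=1/2$ gives $12hn\ge d\log\frac1{4h}$. If $h\le\frac14\sqrt{d/n}$, this implies $h\ge\frac d{24n}\log\frac nd$. Otherwise the same inequality follows from $\log x\le\sqrt x$.

*Upper bound.* Let $0<h\le1/2$. For every $j\ge0$ with $u_j=2^jh\le1$, choose a $u_j$-piercing set $X_j$. Put
$$Y=\bigcup_j\big\{\sqrt{(1-ih)_+}\;x:\ x\in X_j,\ 0\le i\le2^{j+1}\big\}.$$
Then $|Y|\le3h^{-1}\sum_ju_j|X_j|$.

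Given $L$, some $x\in X_j$ has $q_L(x)\ge1-u_j$. Along its multiples in $Y$, the values of $q_L$ descend in steps of at most $h$ through the interval $[(1-2u_j)_+,1-u_j]$. These intervals cover $[0,1-h]$, and $j=0$ supplies a value in $[1-h,1]$. Hence $\operatorname{gap}(Y,L)\le2h$.

For $d\le2$, use Lemma 4.4(b) with $K=1$. This gives $|Y|\lesssim h^{-1}$ for $d=1$ and $|Y|\lesssim h^{-1}\log(1/h)$ for $d=2$, as required.

For $d\ge3$, use part (a) when $u_j\ge d/N$. Otherwise use part (b) with $K=\lfloor N/(d+1)\rfloor\in[N/(4d),N/d]$. The bounds of the second kind form a geometric series with ratio $2^{1-d/2}\le2^{-1/2}$. Thus
$$|Y|\le\frac{Cd}h\log\frac1h+N\Big(\frac{Cd}{Nh}\Big)^{d/2}.$$
This is at most $n$ when $h$ is a sufficiently large multiple of the right-hand side of (3). If that $h$ exceeds $1/2$, the claim follows from $\delta_n\le1$. ∎

A random set only has to work for one subspace at a time. Let $\mu$ be the distribution of $\sqrt r\,\theta$, where $\theta$ is uniform on the sphere. Independently, $r$ equals $1$ with probability $1/2$ and is otherwise uniform on $[0,1]$.

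**Lemma 4.6.** *There is $c>0$ such that, for every $L\in G(d,N)$ and every interval $I\subset[0,1]$ of length $h$,*
$$\mu(q_L\in I)\ge\min\{ch,\ (chN/d)^{d/2}\}.$$

*Proof.* We first note that $\mathrm B(\frac d2,\frac{N-d}2)\le4(2d/N)^{d/2}$. For $N-d\ge2$ this follows by integrating $\varphi$ in Markov's inequality $\mathbb P(\xi\le2d/N)\ge1/2$. For $N-d=1$ it follows from $\mathrm B(\frac d2,\frac12)\le\pi$.

Put $w=\min\{4d/N,1/2\}$. For $0<u\le w$ we have $(1-u)^{N/2}\ge4^{-uN/2}\ge4^{-2d}$, and therefore
$$\varphi(u)\ge(c_1N/d)^{d/2}u^{d/2-1}.\tag{8}$$
Write $I=[1-t-h,1-t]$ and recall that $q_L=r(1-\xi)$.

If $t+h\le w$, the event $r=1$ gives $\mu(q_L\in I)\ge\frac12\int_t^{t+h}\varphi$. By (8), this is at least $ch$ for $d=1$ and at least $d^{-1}(c_1hN/d)^{d/2}\ge(chN/d)^{d/2}$ for $d\ge2$.

If $t+h>w$, then $[0,1-\xi]$ contains the lower half of $I$ whenever $\xi\le w/2$. Hence $\mu(q_L\in I)\ge\frac h4\,\mathbb P(\xi\le w/2)$. If $w=4d/N$, this is at least $h/8$. Otherwise $N/d<8$, and (8) gives the lower bound $hc_2^d$. This suffices for $d=1$, and also for $d\ge2$ because $h\ge h^{d/2}$. ∎

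### 4.3 Proof of Theorem 4.1

*Upper bounds.* Put $m=\lfloor n/2\rfloor$ and $\Delta=\|g-g(0)\|_\infty$. The error of Algorithm 2 is $\lesssim\varepsilon$ if it finds a witness, and equals $\Delta$ otherwise. We may thus assume $\Delta\ge2\varepsilon$. By Lemma 2.1 there is an interval $I$ with $\Delta\lesssim|I|^s$ such that every $y$ with $q(y)\in I$ is a witness.

In the deterministic case, choose $Y$ with $|Y|\le m$ and all gaps at most $2\delta_m$. If it contains no witness, then $|I|\le2\delta_m$. The error is therefore $\lesssim\varepsilon+\delta_m^s$, and Theorem 4.3 applies.

In the randomized case, let $Y$ consist of $m$ independent samples from $\mu$. With $c$ from Lemma 4.6, put
$$h=c^{-1}\Big(\frac dN\,m^{-2/d}+\frac1m\Big),\qquad j=\lfloor|I|/h\rfloor.$$
Then $\mu(q\in I)\ge j/m$, so $Y$ contains no witness with probability at most $e^{-j}$. The expected error is $\lesssim\varepsilon+e^{-j}(j+1)^sh^s\lesssim h^s$.

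*Lower bounds.* Let $Y$ be the set that a deterministic algorithm queries on the input $0$. If the open interval $I$ misses $q_L(Y)$, the inputs $\pm g_I\circ q_L$ produce the same answers, and hence the same output. One of them has error at least $\|g_I\|_\infty$. Thus $e_n^{\rm det}\gtrsim\delta_n^s$, and the deterministic lower bounds follow from Subsection 4.2.

Now let $f$ be a random element of $\mathcal{LR}_d(s)$ with $\|f\|_\infty\ge a$ and $\mathbb P(f(x)\ne0)\le\zeta$ for every $x\in B$. Fix the random choices of an algorithm. With probability at least $1-n\zeta$, the function $f$ vanishes at all points queried on the input $0$, and then $\pm f$ are indistinguishable. Averaging gives
$$e_n^{\rm ran}\ge(1-n\zeta)\,a.\tag{9}$$

We apply (9) twice with $\zeta=1/(2n)$ and $f=g_I\circ q_L$. First fix $L$ and choose $I$ uniformly among $2n$ disjoint open intervals of length $1/(2n)$. This gives $e_n^{\rm ran}\gtrsim n^{-s}$.

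Second, choose $L$ uniformly and fix $I=(1-u,1)$ with $u=\frac d{eN}(2n)^{-2/d}$. The event $q_L(x)>1-u$ implies $\|P_Lx\|^2<u\|x\|^2$, so it has probability at most $1/(2n)$ by (1). Hence $e_n^{\rm ran}\gtrsim u^s$, which completes the proof. ∎

## 5 Further Results

### 5.1 The High-Dimensional Limit

When $d$ is proportional to $N$, the error can be determined including its constant. Put $c_s=1/(s(s-1)\cdots(s-k+1))$, with $c_s=1$ for $k=0$.

**Theorem 5.1.** *Let $s>1$ and $n\ge C_s\,d(N-d)$. Suppose that $N\to\infty$, $d/N\to\alpha\in(0,1)$ and $N^{-1}\log n\to\omega\in[0,\infty)$. Let $u\in(0,\alpha]$ solve $D(\alpha\|u)=2\omega$. Then*
$$\lim e_n^{\rm det}=\lim e_n^{\rm ran}=c_s\,u^s .$$

*Proof.* For $0<u'<u$, the profile $c_s(t-1+u')_+^s$ belongs to $\mathcal G(s)$. By (1) we have $n\,\mathbb P(\xi\le u')\to0$. Applying (9) with a uniform $L$ gives $\liminf e_n^{\rm ran}\ge c_s(u')^s$.

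For the upper bound, fix $u''\in(u,1)$ and put $K=\lceil\sqrt N\rceil$. We claim that for large $N$ there is a $u''$-piercing set $X$ with $K|X|\le n/2$. If $\omega=0$, then $u=\alpha$ and Lemma 4.4(a) applies.

If $\omega>0$, choose $u'$ with $u<u'<\min\{u'',\alpha\}$. Integrating $\varphi$ over $[u'-1/N,u']$ and using Stirling's formula gives
$$\zeta:=\mathbb P(\xi\le u')\ge\exp\big(-\tfrac N2D(\alpha\|u')-o(N)\big).$$
The projections of rank $d$ have a $(u''-u')$-net of size $e^{O(N^2)}$. By a union bound over this net, $O(N^2/\zeta)$ random unit vectors are $u''$-piercing with positive probability. Since $D(\alpha\|u')<2\omega$, the claim follows.

Run Algorithm 2 with $Y=\{\sqrt{i/K}\,x:x\in X,\ 1\le i\le K\}$. If it finds a witness, the error is $o(1)$. Otherwise $|g-g(0)|\le\varepsilon+K^{-\min\{1,s\}}$ on $[0,1-u'']$. The class $\mathcal G(s)$ is compact in $C[0,1]$, and every limit of such profiles is constant on $[0,1-u'']$. By Taylor's formula, such a limit satisfies $\|g-g(0)\|_\infty\le c_s(u'')^s$. Hence $\limsup e_n^{\rm det}\le c_s(u'')^s$. Since $e_n^{\rm ran}\le e_n^{\rm det}$, the theorem follows. ∎

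For example, if $s=2$ and $d\sim N/2$, then $O(N^2)$ queries achieve the error $1/8+o(1)$, and $e^{o(N)}$ queries cannot improve this limit.

### 5.2 Profiles without a Derivative

**Theorem 5.2.** *For every $0<s\le1$ there is $C_s$ such that Theorems 4.1 and 5.1 remain true whenever $d\ge C_s$ and $n\ge N^{C_s}$.*

*Proof.* The assumption $s>1$ was used only in Algorithm 1, which we now modify. Given an $\varepsilon$-witness $y$, put $\gamma_0=\frac14(\varepsilon/2)^{1/s}$ and $x_0=(1-\gamma_0)y$. Then $|f(x_0)-f(0)|\ge\varepsilon/2$, and hence $q(x_0)\ge4\gamma_0$. It follows that $q\ge2\gamma_0$ on the ball of radius $\gamma_0$ around $x_0$.

Integration along rays preserves the sleeve structure and gains one derivative:
$$F(x):=\gamma_0^2\int_0^1\frac{f(\sqrt t\,x)-f(0)}t\,dt=G(q(x)),\qquad G'(u)=\gamma_0^2\,\frac{g(u)-g(0)}u .$$
On $[2\gamma_0,1]$, both $|G'|$ and the $s$-Hölder constant of $G'$ are at most $1$. Moreover, $\|\nabla F(x_0)\|\ge\gamma_0^2\varepsilon$. Thus Lemma 3.3 applies with $\nu=s$, $\gamma=\gamma_0^2\varepsilon$ and $\eta=\varepsilon^{1/s}/N$.

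Replacing $t$ by $\lfloor Jt\rfloor/J$ in the numerator evaluates $F$ from $J$ queries, with error at most $J^{-s}(s^{-1}+\log J)$. A number $J$ polynomial in $N/\varepsilon$ therefore gives the accuracy required by Lemma 3.3.

Read off all entries of $P$ by polarization and round to a projection, so that $\|P-\hat P\|\lesssim\varepsilon^{1/s}$. Then perform Step 4 with $M=\lceil\varepsilon^{-1/s}\rceil$. By (2) the error is $\lesssim\varepsilon$. The total cost is at most $(N/\varepsilon)^A$ for some $A=A(s)$.

Use this procedure in Algorithm 2 with $\varepsilon=(n^{-2/d}/N)^s$, which is below both claimed error bounds. If $d\ge4A$ and $n\ge N^{4A+4}$, its cost is at most $N^{2A}n^{2A/d}\le n/4$. The rest of both proofs is unchanged. ∎
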